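# Approximating the worst optimum of totally unimodular linear programs with interval right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with equality constraints whose right-hand sides range over intervals. Their worst optimum is NP-hard to compute, and the guarantees known for general matrices are of order roughly √m, for m constraints. We prove that a single linear program brackets the worst optimum up to a factor O(log^{5/2} N) on the widths of the intervals whenever the matrix is totally unimodular. Here N is the number of rows and columns. The centres and the costs are arbitrary, provided the dual is feasible. The same bound holds for matrices with at most two nonzero entries per column, or per row, and q arbitrary additional rows or columns add O(√q log^{3/2} N). For network matrices with k uncertain rows, the worst-case factor of this linear program is Θ(log k). The same guarantees follow for affine decision rules in two-stage robust programs with such recourse matrices and interval right-hand sides.

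**Keywords:** linear programming, interval right-hand side, worst optimum, total unimodularity, affine decision rules.

## 1 Problem statement

When the right-hand sides of a linear program are only known to lie in intervals, each choice of values is a scenario with its own optimal value. The largest of these values, the worst optimum, measures the risk attached to the data. Gabrel, Murat and Remli [13] showed that it is easy to compute for inequality constraints and NP-hard for equality constraints. Balance equations are equalities, so the hard case is the usual one in flow, scheduling and production models. These models have very special matrices, and we ask what this structure is worth.

We consider

$$(P^b)\quad\begin{cases}\min & c\cdot x\\ \text{s.t.} & Ax=b,\quad x\ge 0,\end{cases}$$

where $A$ has $m$ rows, rank $m$, and columns $a_1,\dots,a_n$. We put $N=m+n$. Each $b_i$ varies independently in $[\tilde b_i-\Delta_i,\tilde b_i+\Delta_i]$, with $\Delta_i\ge0$. Throughout, the dual polyhedron $Y=\{y:A^Ty\le c\}$ is assumed nonempty. The optimal value $v(P^b)$ is $+\infty$ for an infeasible scenario. By duality, the worst optimum is

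$$W(\Delta)=\max_{|b-\tilde b|\le\Delta}v(P^b)=\sup_{y\in Y}\ \big(\tilde b\cdot y+\Delta\cdot|y|\big).\tag{1}$$

Absolute values of vectors and matrices are taken entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm.

Section 2 recalls earlier work and states the main theorem. Section 3 uses duality to remove the costs and the centres from the problem. Section 4 treats network matrices and gives lower bounds. Section 5 gives a guarantee for any matrix in terms of a localization constant, which Section 6 bounds for totally unimodular and sparse matrices.

## 2 Computing the worst optimum

### 2.1 Earlier results

Chinneck and Ramadan [8] compute $W$ by enumerating $2^m$ extreme scenarios. Later work includes conic relaxations [24] and, for a related transportation problem, heuristics [20]. When $\tilde b=0$, formula (1) is the maximization of a weighted $\ell_1$ norm. Random scenarios then give a ratio $O(\sqrt{m/\log m})$ [15].

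A classical upper bound comes from restricting $x$ to be an affine function of $b$ [3]. Under sign assumptions, such rules lose a factor $O(\sqrt m)$ in cost [5]. El Housni and Goyal [11] obtain $O(\log n/\log\log n)$ for nonnegative covering matrices and budgeted uncertainty. They ask for guarantees when the matrix has negative entries, and in particular for network matrices. Leclère [16] characterizes when affine rules are exact for all right-hand sides.

We know of no earlier polylogarithmic guarantee for the worst optimum of totally unimodular programs.

### 2.2 The affine bound: main results

Write $b_i=\tilde b_i+\xi_i\Delta_i$ with $|\xi_i|\le1$, and use the rule $x=x^0+\sum_i\xi_ix^i$. The best such rule has worst-case cost

$$U(\Delta)=\begin{cases}\min & c\cdot x^0+\sum_i|c\cdot x^i|\\ \text{s.t.} & Ax^0=\tilde b,\qquad Ax^i=\Delta_ie_i\quad(i=1,\dots,m),\\ & x^0\ge\sum_i|x^i|.\end{cases}$$

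This is a linear program of polynomial size, and $W(\Delta)\le U(\Delta)$. We say that the bound is *$\gamma$-tight* if

$$U(\Delta/\gamma)\le W(\Delta)\le U(\Delta).$$

Ben-Tal and Nemirovski [4] measure conservatism in the same way for interval matrix inequalities.

Call a matrix $B$ *basic* if it is totally unimodular, or has at most two nonzero entries in every column, or has at most two in every row. In the last two cases the entries are arbitrary reals. Call $A$ *$q$-structured* if, after deleting at most $q$ rows and columns in total, every column is a multiple of a column of $[B\ \ I]$ for one basic matrix $B$. Slack variables, split free variables and penalized violations as in [13] are therefore allowed with $q=0$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\tilde b$, all $\Delta$ and all $c$ with $Y\ne\emptyset$:*

*(a) If $A$ is $q$-structured, the affine bound is $\gamma$-tight with*
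$$\gamma=C(\log N+\sqrt q)\log^{3/2}N .$$
*In particular, $\gamma=C\log^{5/2}N$ for every totally unimodular matrix.*

*(b) If $A$ is a network matrix and $k\ge1$ of the $\Delta_i$ are nonzero, the bound is $\gamma$-tight with $\gamma=C\log 2k$.*

*(c) Some network matrices require $\gamma=\Omega(\log k)$, and some $q$-structured matrices require $\gamma=\Omega(\sqrt q)$.*

In cases (a) and (b), three consequences are immediate.

- Given a cost limit $\theta\ge v(P^{\tilde b})$, one linear program computes $\sup\{\tau\ge0:W(\tau\Delta)\le\theta\}$ within a factor $\gamma$. It suffices to make $\tau$ a variable in the program defining $U$.
- If $\tilde b=0$, both functions are positively homogeneous, so $W\le U\le\gamma W$.
- In a two-stage robust program, the first-stage decision only moves $\tilde b$. Hence the best affine rule for the widths $\Delta/\gamma$ costs no more than the best unrestricted rule for the widths $\Delta$.

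**Remark 1.** In general the factor has to bear on the widths. Take a connected undirected graph with capacities, and pairs $(s_i,t_i)$ with demands $\Delta_i$. With zero costs, ask for a flow within the capacities whose divergence is $\sum_ib_i(\chi_{s_i}-\chi_{t_i})$, where $|b_i|\le\tau\Delta_i$. This is a totally unimodular program: add one arc per pair and fix its flow to $b_i$.

By the max-flow min-cut theorem, the worst optimum is $0$ if every cut has capacity at least $\tau$ times the demand it separates. Otherwise it is $+\infty$. The critical $\tau$ is thus the sparsest cut ratio. Consequently $W$ admits no multiplicative approximation unless P = NP. Under the Unique Games Conjecture, it is NP-hard to approximate $\tau$ within any constant [7].

## 3 Duality and the affine bound

For $\sigma\in\mathbb R^n_+$, the set $K_\sigma=\{u:|A^Tu|\le\sigma\}$ is a symmetric polytope. Put

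$$\rho_i(\sigma)=\max_{u\in K_\sigma}u_i,\qquad \omega(\sigma)=\max_{u\in K_\sigma}\Delta\cdot|u|.$$

Let $\beta(A,\Delta)$ be the least $\beta\ge0$ such that

$$\sum_i\Delta_i\rho_i(\sigma)\le\beta\,\omega(\sigma)\qquad\text{for all }\sigma\ge0 .$$

It compares maximizing the coordinates one at a time with making them large simultaneously.

**Theorem 2.** *The affine bound is $(1+2\beta(A,\Delta))$-tight. Conversely, let $\gamma<\beta(A,\Delta)$. Then the bound fails to be $\gamma$-tight for the matrix $[A\ \ {-A}]$, the centre $\tilde b=0$ and some nonnegative costs.*

**Proof.** Let $\beta=\beta(A,\Delta)$ and $\delta=\Delta/(1+2\beta)$. The dual of the program defining $U(\delta)$ is (compare [2])

$$\begin{cases}\max & \tilde b\cdot z+\sum_i\delta_i\,d^i_i\\ \text{s.t.} & |\theta_ic-A^Td^i|\le c-A^Tz,\qquad|\theta_i|\le1\quad(i=1,\dots,m).\end{cases}\tag{2}$$

It is feasible because $Y\neq\emptyset$. So its value is $U(\delta)$, finite or not.

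Take a feasible point of (2). Put $\sigma=c-A^Tz\ge0$ and $u^i=(d^i-\theta_iz)/2$. Since

$$2A^Tu^i=(A^Td^i-\theta_ic)+\theta_i\sigma,$$

we have $u^i\in K_\sigma$, and therefore $d^i_i\le|z_i|+2\rho_i(\sigma)$. Let $u\in K_\sigma$ attain $\omega(\sigma)$. The objective of (2) is at most

$$\tilde b\cdot z+\frac{\Delta\cdot|z|+2\beta\,\Delta\cdot|u|}{1+2\beta}\ \le\ \tilde b\cdot z+\sum_i\Delta_i\max(|z_i|,|u_i|).$$

The right side is the average of the objective of (1) at $z+u$ and $z-u$. Both points belong to $Y$. Hence $U(\delta)\le W(\Delta)$.

For the converse, give $[A\ \ {-A}]$ the costs $(\sigma,\sigma)$. Then $Y=K_\sigma$ and $W(\Delta)=\omega(\sigma)$. In (2), take $z=0$, $\theta=0$, and $d^i$ attaining $\rho_i(\sigma)$. This gives $U(\Delta/\gamma)\ge\gamma^{-1}\sum_i\Delta_i\rho_i(\sigma)$, which exceeds $\omega(\sigma)$ for some $\sigma$. ∎

## 4 Interval right-hand sides: the case of network matrices

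The rows of a network matrix are the arcs $(s_i,t_i)$ of a directed tree. Its columns are the arcs of a digraph on the same nodes, each recorded as the signed tree path between its ends.

Every $u\in\mathbb R^m$ can be written $u_i=\pi(t_i)-\pi(s_i)$ for a node potential $\pi$. Then $a_j\cdot u$ is the potential difference across arc $j$. Let $d$ be the undirected shortest path distance in the digraph for the lengths $\sigma$; it is finite because $A$ has rank $m$. The set $K_\sigma$ corresponds to the 1-Lipschitz potentials, and $\rho_i(\sigma)=d(s_i,t_i)$.

### 4.1 Upper bound

**Proof of Theorem 1(b).** We use Bourgain's theorem [6] in the form given in [17]. Any pseudometric space with at most $2k$ points has a random nonempty subset $Z$ such that

$$\mathbb E\,|d(s,Z)-d(t,Z)|\ge \frac{d(s,t)}{C'\log 2k}\qquad\text{for all }s,t,$$

where $C'$ is absolute. Apply it to the ends of the $k$ uncertain tree arcs. The potential $d(\cdot,Z)$ is 1-Lipschitz on all nodes, so $\beta(A,\Delta)\le C'\log2k$. Theorem 2 concludes. ∎

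### 4.2 Lower bounds

**Proof of Theorem 1(c).** Take a 3-regular graph on $2k$ nodes with edge expansion at least an absolute constant $\eta>0$. Orient it arbitrarily and let $\sigma=\mathbf 1$. A ball of radius $r=\lfloor\log_2(k/3)\rfloor$ contains at most $k$ nodes. By Dirac's theorem, the nodes can therefore be matched in $k$ pairs at distance greater than $r$.

Complete this matching to a tree on the same nodes. Put $\Delta_i=1$ on the matching and $\Delta_i=0$ elsewhere, so that $\sum_i\Delta_i\rho_i\ge kr$. If $\pi$ is 1-Lipschitz with median zero, expansion applied to its level sets gives

$$\sum_v|\pi(v)|\le\eta^{-1}\sum_{\text{edges }vv'}|\pi(v)-\pi(v')|\le3k/\eta .$$

Thus $\omega\le3k/\eta$ and $\beta\ge\eta r/3$. The matrix $[A\ \ {-A}]$ is again a network matrix, and Theorem 2 applies.

Next, let $A$ be a Hadamard matrix of order $q$, with $\sigma=\Delta=\mathbf 1$. Each $e_i$ lies in $K_\sigma$, while $\|u\|\le1$ on $K_\sigma$. Hence $\sum_i\rho_i=q$ and $\omega\le\sqrt q$. The matrix $[A\ \ {-A}]$ has only $q$ rows, so it is $q$-structured, and Theorem 2 applies again. ∎

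## 5 Interval right-hand sides: the case of general matrices

For a general matrix there are no node potentials and no distances. We replace them by orthogonal projections.

Let $\Pi_V$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^E$. A *scaling* of $V$ is a space $DV$, where $D$ is diagonal and invertible. Define

$$\lambda(V)=\sup_D\big\|\,|\Pi_{DV}|\,\big\|,\qquad V(A)=\{(A^Ty,y):y\in\mathbb R^m\},\qquad\lambda(A)=\lambda(V(A)).$$

Note that $\lambda(A)\ge1$. For graphs, $\lambda$ is the localization constant of electrical flows studied by Schild, Rao and Srivastava [21].

**Theorem 3.** *For every matrix $A$ of rank $m$ and every $\Delta$,*

$$\beta(A,\Delta)\le 8\lceil\log_22m\rceil\sqrt{\pi\ln 2n}\ \lambda(A).$$

**Proof.** We may assume $\Delta>0$ by continuity. We may also assume $\sigma>0$, since the compact sets $K_{\sigma+\eta\mathbf 1}$ decrease to $K_\sigma$ as $\eta\downarrow0$. Let

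$$S=\max\Big\{\sum_i\Delta_i\sqrt{X_{ii}}\ :\ X\succeq0,\ \ a_j^TXa_j\le\sigma_j^2\ \text{ for all }j\Big\}.$$

The feasible set is compact because $A$ has rank $m$.

*Step 1: Gaussian rounding, as in [18].* Let $u$ be a centred Gaussian vector whose covariance attains $S$, and let $\tau=\max_j|a_j\cdot u|/\sigma_j$. Then $\Delta\cdot|u|\le\tau\,\omega(\sigma)$. Moreover $\mathbb E\,\Delta\cdot|u|=\sqrt{2/\pi}\,S$ and $\mathbb E\tau\le\sqrt{2\ln2n}$. Therefore

$$S\le\sqrt{\pi\ln2n}\ \omega(\sigma).\tag{3}$$

*Step 2: duality.* We have $\Delta_i\sqrt{X_{ii}}=\inf_{h_i>0}\frac12(h_iX_{ii}+\Delta_i^2/h_i)$. Exchange the maximum and the infimum by Sion's theorem. The inner semidefinite program is strictly feasible, and dualizing it gives

$$S=\inf\Big\{\tfrac12\sum_jg_j\sigma_j^2+\tfrac12\sum_i\Delta_i^2/h_i\ :\ g>0,\ h>0,\ AGA^T\succeq H\Big\},\tag{4}$$

where $G=\operatorname{diag}(g)$ and $H=\operatorname{diag}(h)$.

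Fix a feasible pair $(g,h)$. Put $L=AGA^T$, $s_j=\sqrt{g_j}\,\sigma_j$, $w_i=\Delta_i/\sqrt{h_i}$, and

$$R(\varepsilon)=H^{1/2}(L+\varepsilon H)^{-1}AG^{1/2}.$$

Every $u$ satisfies $u=L^{-1}AG\,(A^Tu)$. Hence $\rho_i(\sigma)\le\sum_j|(L^{-1}AG)_{ij}|\,\sigma_j$, and

$$\sum_i\Delta_i\rho_i(\sigma)\le w^T|R(0)|\,s.\tag{5}$$

*Step 3: extrapolation to $\varepsilon=0$.* Define

$$\varphi(\varepsilon)=\frac1{\|w\|\|s\|}\sum_{i,j}\operatorname{sign}(R(0)_{ij})\,w_i\,s_j\,R(\varepsilon)_{ij}.$$

For $\varepsilon>0$, the matrix $\sqrt\varepsilon\,R(\varepsilon)$ is a block of the projection onto

$$\{(G^{1/2}A^Ty,\ \sqrt\varepsilon\,H^{1/2}y):y\in\mathbb R^m\}.$$

This space is a scaling of $V(A)$, so $|\varphi(\varepsilon)|\le\lambda/\sqrt\varepsilon$ with $\lambda=\lambda(A)$.

Let $M=H^{1/2}L^{-1}H^{1/2}$. Then $0\preceq M\preceq I$, $R(0)R(0)^T=M$ and $R(\varepsilon)=(I+\varepsilon M)^{-1}R(0)$. Each matrix $M^\ell R(0)$ has Frobenius norm at most $\sqrt m$. So every Taylor coefficient of $\varphi$ at $0$ is at most $\sqrt m$ in absolute value. The Taylor polynomial $p$ of degree $d=\lceil\log_22m\rceil$ therefore satisfies $|p-\varphi|\le\sqrt m\,2^{-d}\le1$ on $[0,\frac12]$.

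Let $p^*$ be the maximum of $|p|$ on $[0,\frac12]$, and let $\varepsilon_0=1/(8d^2)$. On $[\varepsilon_0,\frac12]$ we have $|p|\le\sqrt8\,d\lambda+1$. Markov's inequality for polynomials gives $|p'|\le4d^2p^*$ on $[0,\frac12]$, so $p$ varies by at most $p^*/2$ on $[0,\varepsilon_0]$. Thus $p^*\le\sqrt8\,d\lambda+1+p^*/2$, and

$$\varphi(0)=p(0)\le p^*\le8d\lambda .$$

By (5), $\sum_i\Delta_i\rho_i\le8d\lambda\cdot\frac12(\|s\|^2+\|w\|^2)$. Taking the infimum in (4) gives $\sum_i\Delta_i\rho_i\le8d\lambda S$, and (3) finishes the proof. ∎

## 6 Interval right-hand sides: the case of totally unimodular and sparse matrices

It remains to bound $\lambda$. We prove a stronger inequality, involving entropy, which can be carried through an induction. For $w\in\mathbb R^E_+$, put

$$F_V(w)=w^T|\Pi_V|\,w,\qquad\operatorname{Ent}(w)=\sum_ew_e^2\ln\frac{\|w\|^2}{w_e^2}.$$

Call $V$ *$C$-localized* if $F_{V'}(w)\le C(\operatorname{Ent}(w)+\|w\|^2)$ for every scaling $V'$ of $V$ and every $w\ge0$. In that case $\lambda(V)\le C(1+\ln|E|)$.

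### 6.1 Elementary operations

To *delete* a coordinate is to project it away. To *contract* it is to require it to be zero and then delete it.

**Lemma 1.**

*(a) Deletion and contraction preserve $C$-localization and do not increase $\lambda$.*

*(b) If $V$ is $C$-localized, then $V^\perp$ is $(C+1)$-localized.*

*(c) A space of dimension $r$ is $\sqrt r$-localized. If $V\subseteq V'$ has codimension $r$, then $|\lambda(V)-\lambda(V')|\le\sqrt r$.*

*(d) Appending a multiple of an existing coordinate does not change $\lambda$.*

**Proof.** Part (b) follows from $\Pi_{V^\perp}=I-\Pi_V$ and $(DV)^\perp=D^{-1}V^\perp$.

For (a), multiply the coordinate $e$ by $\eta$. If $f_e=0$, the resulting projection $\Pi_\eta$ satisfies

$$f^T\Pi_\eta f=\max_{u\in V}\Big(2f\cdot u-\sum_{e'\ne e}u_{e'}^2-\eta^2u_e^2\Big).$$

As $\eta\to0$, the block of $\Pi_\eta$ outside $e$ therefore converges to the projection onto the deletion. By complementation, it converges as $\eta\to\infty$ to the projection onto the contraction.

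Part (c) holds because a projection of rank $r$ has Frobenius norm $\sqrt r$.

In (d), a scaling of the new space has the form $JV'$, where $V'$ is a scaling of the old one and $J$ is an isometry with at most one nonzero entry per row. Then $|J|$ is also an isometry, and $|J\Pi_{V'}J^T|=|J|\,|\Pi_{V'}|\,|J|^T$. ∎

### 6.2 Two nonzero entries

For ordinary graphs, the bound $\lambda=O(\log^2N)$ is proved in [21]. The optimal bound $O(\log N)$ is due to Gurel-Gurevich, Nachmias and Sachdeva [14]. The heat kernel and entropy argument below comes from their work; we adapt it to arbitrary coefficients. The two preliminary reductions are familiar from the solution of linear systems (see [9] for the second).

**Theorem 4.** *Let $V=\{(a_e\cdot y)_{e\in E}:y\in\mathbb R^p\}$, where each vector $a_e$ has at most two nonzero entries. Then $V$ is $62$-localized.*

**Proof.** This class of spaces is closed under scaling, so it suffices to bound $F_V$.

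*First reduction.* Introduce two copies $y^+,y^-$ of the variables. Replace a form $\alpha y_r+\alpha'y_s$ by two forms $e^+$ and $e^-$. The form $e^+$ is $\alpha y_r^++\alpha'y_s^+$ if $\alpha\alpha'\le0$, and $\alpha y_r^+-\alpha'y_s^-$ otherwise. The form $e^-$ is obtained by exchanging the two copies.

The resulting space $\widetilde V$ is invariant under the exchange, and its antisymmetric part is $\{(u,-u):u\in V\}$. Hence

$$(\Pi_V)_{ef}=(\Pi_{\widetilde V})_{e^+f^+}-(\Pi_{\widetilde V})_{e^+f^-},\qquad F_V(w)\le\tfrac12F_{\widetilde V}(w,w).$$

Also $\operatorname{Ent}(w,w)=2\operatorname{Ent}(w)+2\|w\|^2\ln2$. It therefore suffices to obtain the constant $31$ when

$$a_e\cdot y=\alpha_ey_r-\alpha'_ey_s,\qquad\alpha_e,\alpha_e'\ge0 .$$

We call $r$ and $s$ the ends of $e$. A form with at most one term is written, up to sign, with $r=s$ and $\alpha_e'=0$.

*Second reduction.* By Lemma 1(a), we may assume that each variable $y_r$ is itself one of the forms. Then $L=\sum_ea_ea_e^T$ is positive definite with nonpositive off-diagonal entries. So $L^{-1}\ge0$ entrywise and $L^{-1}\mathbf 1>0$. Rescaling the variables by this vector leaves $V$ unchanged and gives $L\mathbf 1\ge0$. By continuity and homogeneity, assume also that $w>0$ and $\|w\|=1$.

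Define $b_e\cdot y=\sqrt{\alpha_e\alpha_e'}\,(y_r-y_s)$. Comparing off-diagonal entries and row sums gives

$$L=\sum_eb_eb_e^T+\operatorname{diag}(L\mathbf 1).\tag{6}$$

The nonzero entries of $z_e=a_e-b_e$ all have the sign of $\alpha_e-\alpha'_e$. Thus $z=\sum_ew_e|z_e|$ has the form $\sum_e\pm w_ez_e$. By Cauchy–Schwarz and (6), $zz^T\preceq\sum_ez_ez_e^T\preceq4L$. Hence $z^TL^{-1}z\le4$.

*The heat kernel.* Let each $e$ give mass $w_e^2/2$ to each of its two ends. This defines a positive probability vector $\mu$ on the variables, with

$$\sum_x\mu_x\ln(1/\mu_x)\le\operatorname{Ent}(w)+\ln2.$$

Put $D=\operatorname{diag}(\mu)$ and $h^x(t)=\exp(-tD^{-1}L)D^{-1}e_x$. The signs of $L$ give $h^x(t)\ge0$. Since $L\mathbf 1\ge0$, the mass $\mu\cdot h^x(t)$ is nonincreasing, so it is at most $1$. Moreover,

$$2\sum_x\mu_x\int_0^\infty h^x(h^x)^T\,dt=2\int_0^\infty\exp(-2tD^{-1}L)D^{-1}dt=L^{-1}.$$

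Now $(\Pi_V)_{ef}=a_e^TL^{-1}a_f$. For $h\ge0$ we have $\sum_ew_e|a_e\cdot h|\le\sum_ew_e|b_e\cdot h|+z\cdot h$. It follows that

$$F_V(w)\le4\sum_x\mu_x\int_0^\infty\Big(\sum_ew_e|b_e\cdot h^x|\Big)^2dt+2z^TL^{-1}z.\tag{7}$$

*Entropy dissipation.* Fix $x$, write $h=h^x(t)$, and set

$$\Phi(t)=\sum_r\mu_r(1+h_r)\ln(1+h_r)\ge0,\qquad m_e=1+\tfrac12(h_r+h_s).$$

We have $-\Phi'=\sum_r(1+\ln(1+h_r))(Lh)_r$. Insert (6), discard the nonnegative diagonal part, and use $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$. This gives

$$-\Phi'\ge\sum_e(b_e\cdot h)^2/m_e .$$

Since $\sum_ew_e^2m_e=1+\mu\cdot h\le2$, Cauchy–Schwarz yields $(\sum_ew_e|b_e\cdot h|)^2\le-2\Phi'$. Finally, $\Phi(0)=(1+\mu_x)\ln(1+1/\mu_x)\le2\ln(2/\mu_x)$. Substituting in (7),

$$F_V(w)\le16\sum_x\mu_x\ln(2/\mu_x)+8\le16\operatorname{Ent}(w)+31.\qquad∎$$

### 6.3 Total unimodularity

A space is *regular* if it is the row space of a totally unimodular matrix. We use the following classical facts [19, 23].

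- Every vector $u$ of a subspace is a sum of vectors of minimal support that are *conformal* to $u$, meaning that their nonzero entries have the signs of the corresponding entries of $u$.
- A space is regular exactly when its vectors of minimal support are multiples of $\{0,\pm1\}$ vectors.
- The supports of the $\{0,\pm1\}$ vectors of a regular space are the cocycles of its matroid. This matroid determines the space up to the signs of the coordinates.

Call a set $T$ of coordinates a *port* of a space if either $|T|\le1$ and the space projects onto $Z_T=\mathbb R^T$, or $|T|=3$ and it projects onto $Z_T=\{x:x_1+x_2+x_3=0\}$.

Let $T$ be a three-element port of a regular space, and put $r=(1,0,-1)$ and $r'=(0,1,-1)$. The first two facts give the following observation.

> (∗) Suppose $u|_T=\alpha r+\alpha'r'$ with $\alpha,\alpha'\ge0$. Then $u$ is a nonnegative combination of $\{0,\pm1\}$ vectors of the space, conformal to $u$, whose restrictions to $T$ are $0$, $r$ or $r'$. Those restricting to $r$ have total coefficient $\alpha$, and those restricting to $r'$ have total coefficient $\alpha'$.

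**Lemma 2.** *For every regular space $V$, there is a tree with a regular space $V_t\subseteq\mathbb R^{E_t}$ at each node $t$, such that:*

1. *each $V_t$ is the space of potential differences or of circulations of a digraph, or has dimension at most $5$;*
2. *the set $E_t\cap E_{t'}$ is empty for distinct nonadjacent nodes, and is a port of both spaces for adjacent nodes;*
3. *the glued space $\widehat V=\{u:u|_{E_t}\in V_t\text{ for all }t\}$ is regular, as is the glued space of every subtree;*
4. *up to signs, $V$ is obtained from $\widehat V$ by deletions and contractions.*

**Proof.** We use Seymour's decomposition theorem [22] in the tree form of Dinitz and Kortsarz [10]; see also [12, Theorem 2]. It states that a regular matroid is the binary sum, along a tree, of graphic matroids, cographic matroids, and matroids obtained from $R_{10}$ by deletions and parallel extensions. Nonadjacent pieces are disjoint. Adjacent pieces share nothing, one element, or a three-element circuit. The cocycles of the sum are obtained by choosing cocycles of the pieces that agree on the shared elements, and then dropping those elements.

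We only have to transfer this to real spaces. Represent each piece by a regular space. Its shared sets are pairwise disjoint, so signs can be chosen to give every shared circuit the equation $x_1+x_2+x_3=0$. If a single shared element is a loop of a piece, make it a free coordinate of that piece and contract it at the end. Such a piece is graphic or cographic, and remains so. Properties 1 and 2 now hold.

Consider two regular spaces glued along a port $T$, and a nonzero glued vector $u$. If $u|_T=0$, take a nonzero conformal $\{0,\pm1\}$ vector on one side and extend it by zero. Otherwise, both sides contain conformal $\{0,\pm1\}$ vectors with the same nonzero restriction to $T$. This is clear when $|T|=1$, and follows from (∗), up to sign and order, when $|T|=3$. In each case the glued space contains a nonzero $\{0,\pm1\}$ vector conformal to $u$, so it is regular. Vectors extend across $T$, so the other ports remain ports. Induction gives property 3.

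Two $\{0,\pm1\}$ vectors of $Z_T$ with the same support agree up to sign. Hence the cocycles of $\widehat V$ are exactly the families of cocycles that agree on the ports. Removing the ports gives a regular space with the same matroid as $V$, which proves property 4. ∎

The tree may have linear depth, so we cannot afford a loss at each sum. We split it at a centroid, as Aprile and Fiorini [1] do for extended formulations, and let the entropies add up.

**Theorem 5.** *Every regular space is $C$-localized, for an absolute constant $C$.*

**Proof.** By Lemma 1 and Theorem 4, all the pieces $V_t$ are $C_1$-localized with $C_1=63$. By Lemma 1(a), it suffices to treat $\widehat V$.

Fix positive weights $g$, with $G=\operatorname{diag}(g)$ and $\|u\|_g^2=\sum_eg_eu_e^2$. Let $\Pi$ be the projection onto $G^{1/2}\widehat V$, and let $F(w)=w^T|\Pi|w$. We show, by induction on the size of the support of $w$, that

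$$F(w)\le14C_1\operatorname{Ent}(w)+7C_1\|w\|^2.\tag{8}$$

The case $w=0$ is trivial, so let $\|w\|=1$. Place each mass $w_e^2$ at a node whose piece contains $e$. Choose a node $t$ whose removal leaves branches of mass at most $1/2$.

Let $T_i$ be the port joining branch $i$ to $t$, and let $X_i$ be the other coordinates of that branch. Write $w^i$ for the vector equal to $w$ on $X_i$ and to zero elsewhere. Then $p_i=\|w^i\|^2\le1/2$, so $w^i$ has smaller support than $w$.

*Each branch acts as a set of weights on its port.* For $x\in Z_{T_i}$, let $h_i(x)$ be the extension of $x$ of least $g$-norm in the glued space of branch $i$. The map $h_i$ is linear. We claim that

$$Q(x):=\|h_i(x)\|_g^2=\sum_{e\in T_i}g'_ex_e^2\qquad\text{for some }g'_e>0.\tag{9}$$

This is clear if $|T_i|\le1$. If $|T_i|=3$, the forms $x_1^2,x_2^2,x_3^2$ are a basis of the quadratic forms on $Z_{T_i}$, so only positivity needs proof. By (∗), $h_i(r+r')=u+u'$, where $u$ and $u'$ are conformal to their sum and restrict to $r$ and $r'$. Hence

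$$Q(r+r')\ge\|u\|_g^2+\|u'\|_g^2+2g_3\ge Q(r)+Q(r')+2g_3 .$$

Since $Q(r+r')-Q(r)-Q(r')=2g'_3$, we get $g'_3\ge g_3>0$. The other two coefficients are treated in the same way.

*Comparison with the central piece.* Put $g'_e=g_e$ on the coordinates of $E_t$ outside the ports. Let $\Pi'$ be the projection onto $G'^{1/2}V_t$, where $G'=\operatorname{diag}(g')$.

Define a block matrix $J$, with columns indexed by $E_t$, as follows. Outside the ports it is the identity. Its block from $T_i$ to $T_i\cup X_i$ sends $G'^{1/2}x$ to $G^{1/2}h_i(x)$ for $x\in Z_{T_i}$, and vanishes on the orthogonal complement of $G'^{1/2}Z_{T_i}$. By (9), each block has norm at most $1$, and $J$ is an isometry on $G'^{1/2}V_t$.

By the minimality of the $h_i$, the space $G^{1/2}\widehat V$ is the orthogonal sum of $JG'^{1/2}V_t$ and of its subspaces supported in the individual sets $X_i$. So $\Pi$ agrees with $J\Pi'J^T$ outside the blocks $X_i\times X_i$.

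Put $w'_e=\|w|_{T_i\cup X_i}\|$ for $e\in T_i$, and $w'_e=w_e$ for the other $e\in E_t$. Cauchy–Schwarz gives $|J|^Tw\le w'$. Therefore

$$F(w)\le w'^T|\Pi'|\,w'+\sum_iF(w^i).\tag{10}$$

*Adding the entropies.* Let $\mathcal H$ be the entropy of the probability vector formed by the $p_i$ and the $w_e^2$ with $e\in E_t$. The chain rule and the bound $p_i\le1/2$ give

$$\operatorname{Ent}(w)=\mathcal H+\sum_i\operatorname{Ent}(w^i),\qquad\sum_ip_i\le\mathcal H/\ln2 .$$

The numbers $w_e'^2$ are masses of a coarsening of this probability vector, each repeated at most three times. Hence $\|w'\|^2\le3$ and $\operatorname{Ent}(w')\le3\mathcal H+3\ln3$. The first term of (10) is thus at most $3C_1\mathcal H+7C_1$. By induction, the second is at most

$$14C_1\sum_i\operatorname{Ent}(w^i)+7C_1\sum_ip_i\ \le\ 14C_1\sum_i\operatorname{Ent}(w^i)+11C_1\mathcal H .$$

Adding the two bounds gives (8). ∎

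### 6.4 The worst optimum

**Proof of Theorem 1(a).** Let $B$ be the basic matrix in the definition of a $q$-structured matrix. After discarding its unused columns, it has at most $N$ rows and columns in total.

- If $B$ is totally unimodular, then $V(B)$ is regular and Theorem 5 applies.
- If $B$ has at most two nonzero entries per column, Theorem 4 applies to $V(B)$.
- If $B$ has at most two per row, Theorem 4 applies to $V(B)^\perp=\{(x,-Bx)\}$, and we use Lemma 1(b).

In every case $\lambda(B)=O(\log N)$. By Lemma 1(a) and (d), the same bound holds for any matrix $A_0$ whose columns are multiples of columns of $[B\ \ I]$.

Adding $r$ columns to $A_0$ gives a subspace of codimension $r$ in $V(A_0)\times\mathbb R^r$. Adding $r$ rows to any matrix $A_1$ gives a space containing $V(A_1)\times\{0\}$ with codimension $r$. By Lemma 1(c), $\lambda(A)\le O(\log N)+2\sqrt q$. Theorems 3 and 2 now give the result. ∎

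## 7 Conclusion

The worst optimum remains NP-hard for totally unimodular matrices, but one linear program locates it up to a polylogarithmic change in the widths of the intervals. The table gives the tightness factor of this program, under the assumptions of Section 1.

| Matrix | Guaranteed factor | Factor needed on some instances |
|---|---|---|
| network, $k$ uncertain rows | $O(\log 2k)$ | $\Omega(\log k)$ |
| totally unimodular | $O(\log^{5/2}N)$ | $\Omega(\log N)$ |
| at most two nonzeros per column, or per row | $O(\log^{5/2}N)$ | not studied |
| any of these, with $q$ extra rows or columns | $O((\log N+\sqrt q)\log^{3/2}N)$ | $\Omega(\sqrt q)$ |

The lower bounds concern the affine bound, not all polynomial algorithms. Two questions remain open here. The first is whether $O(\log k)$ holds for every totally unimodular matrix. The second is whether some other polynomial method achieves a factor $m^{1/2-\varepsilon}$ for arbitrary matrices.
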